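\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\Cb}{\bar C}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{center}
{\Large\textbf{One Importance Sampling Density for Many Losses:\\[2pt] Sharp Bounds on the Regret}}
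\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When one importance sample serves to estimate several expectations, the optimal auxiliary density depends on the loss applied to the errors. We determine how far this dependence can be removed. The price of a family of losses is the smallest factor on the sample size with which one density matches the optimal asymptotic risk for each of them. For the self-normalised estimator, a fixed exponent of the loss, and power weights that run from absolute to relative errors, the price is at most $1+\sqrt{(\log R)/\pi}$, where $R$ is the ratio of the extreme scales. For the largest weighted variance this is sharp up to the additive $1$. The same worst-case bounds hold for the unbiased estimator of a histogram, with all exponents $r\ge1$ at once, in the limit where no cell dominates. For $d\times d$ covariance matrices and the self-normalised estimator, the worst-case price has order $\sqrt{\log d}$ for the Schatten norms and $\log d$ for all unitarily invariant norms. With the unbiased estimator it has order $\sqrt d$, already for the operator and nuclear norms, and the Frobenius-optimal density achieves this order.
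\end{abstract}

\section{Introduction}\label{sec:intro}

One importance sample is often used to estimate a whole vector $m:=\E_f\{\psi(X)\}\in\R^K$, such as the cell probabilities of a histogram or the entries of a covariance matrix. Beh and Morio \cite{BM26} showed that, under regularity conditions, the best auxiliary density is proportional to $f\sqrt{\psi^\top M\psi}$ for a matrix $M$ determined by the loss. They also compared losses on examples. For a Gaussian histogram, the optimum for the squared error loses a factor $8\times10^4$ in squared relative error. For the covariance matrices of some truncated Gaussian laws, the Frobenius, operator and nuclear norms have nearly the same optimum, and the differences between losses shrink with the dimension.

The density must be chosen before sampling, whereas the loss may be chosen afterwards and may differ between users of the sample. It is therefore natural to try to improve their result by finding one density that is nearly optimal for a whole family of losses. We call \emph{price} of the family the smallest factor on the sample size for which this is possible. We bound the price for arbitrary $f$ and construct examples that match the bounds.

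Two general bounds are classical for the self-normalised estimator. The equal mixture of $J$ densities loses at most a factor $J$ against each of them \cite{Hes95,OZ00}, and Lewis's change of density \cite{Lew78} yields one density within a factor $K$ for all losses. Optimised mixtures for a given criterion are studied in \cite{HO14,DBM23}. The closest questions come from other fields. Harman \cite{Har04} reduces the efficiency of an experimental design under all orthogonally invariant criteria to partial sums of eigenvalues. Goel and Meyerson \cite{GM06} use partial sums to obtain logarithmic guarantees for all symmetric concave utilities of a deterministic allocation. We use the same reduction in Section~\ref{sec:cov}, where the norm is applied to a random error. To our knowledge, the worst-case prices below have not been determined before.

\paragraph{Main result in brief.} Let the $k$-th quantity have scale $s_k>0$ and set $R:=\max_ks_k/\min_ks_k$. Fix $r\ge1$. The losses $\sum_k|x(k)|^r/s_k^\beta$, $0\le\beta\le r$, run from absolute to relative errors. Mixing their optimal densities over a regular grid of values of $\beta$ gives a bound of order $\log R$. We show that, for the self-normalised estimator,
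\[
\text{price}\ \le\ 1+\sqrt{\frac{\log R}{\pi}} .
\]
In the limiting case $r=\infty$ the price can exceed $\sqrt{(\log R)/\pi}$, for any $R>1$. Table~\ref{tab:summary} lists the families for which we obtain matching bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
quantities, family & estimator & worst-case price\\
\midrule
any $\psi$, largest variance with power weights & self-normalised & $\sqrt{(\log R)/\pi}$, up to an additive $1$\\
histogram, all exponents, power weights & unbiased & $\sqrt{(\log R)/\pi}$, up to an additive $1$\\
histogram, all exponents, all intermediate weights & unbiased & $1+(\log R)/2$\\
covariance, Schatten norms & self-normalised & of order $\sqrt{\log d}$\\
covariance, unitarily invariant norms & self-normalised & of order $\log d$\\
covariance, either family of norms & unbiased & of order $\sqrt d$\\
\bottomrule
\end{tabular}
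\caption{Worst-case prices at given $R$ or $d$. The two histogram rows hold in the limit where no cell dominates, that is, $\omega\to0$ in \eqref{eq:gamma}.}
\label{tab:summary}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{A square-root law with its constant.} For the self-normalised estimator, we bound the price of any log-convex family of criteria with finitely many bounded parameters and bounded logarithmic slopes. The leading constant cannot be improved (Theorem~\ref{thm:main}).
\item \textbf{One allocation for a histogram.} The normalised envelope of the allocation laws of \cite{BM26} is minimax over the losses between absolute and relative errors, in the limit where no cell dominates. We determine its worst-case regret (Theorem~\ref{thm:hist} and Proposition~\ref{prop:weights}).
\item \textbf{Covariance matrices.} In the worst case over $f$, the influence of the norm grows with the dimension. Its order is logarithmic for the self-normalised estimator (Theorem~\ref{thm:inv}). For the unbiased estimator, no density improves the worst-case order $\sqrt d$ of the Frobenius optimum of \cite{BM26} (Theorem~\ref{thm:unb}).
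\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:problem} defines the price. Section~\ref{sec:logconvex} treats log-convex families, Section~\ref{sec:hist} histograms and Section~\ref{sec:cov} covariance matrices. Section~\ref{sec:discussion} discusses the scope of the results. The proofs are in Appendix~\ref{app:proofs}.

\section{The problem}\label{sec:problem}

We use the setting of \cite{BM26}. We write $\preceq$ for the Loewner order, $G_V$ for a centred Gaussian vector with covariance $V$, and $f|_A$ for $f$ conditioned on $A$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

Let $f$ be a density on $\R^d$ and $\psi:\R^d\to\R^K$. For an auxiliary density $g$, set
\[
S(g):=\int\frac{f^2\psi\psi^\top}{g},\qquad C(g):=S(g)-mm^\top,\qquad \Cb(g):=\int\frac{f^2(\psi-m)(\psi-m)^\top}{g}.
\]
With $n$ draws from $g$, the unbiased estimator has covariance $C(g)/n$ and the self-normalised estimator has asymptotic covariance $\Cb(g)/n$. The class $\G$ consists of the densities that are positive almost everywhere on $\{f\|\psi\|>0\}$ and have finite $S(g)$. When we deal with $\Cb$, it is defined with $\psi-m$ in place of $\psi$. The following conditions are assumed throughout.
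\begin{itemize}[leftmargin=3em]
\item[\textbf{(A1)}] We have $\int f\|\psi\|<\infty$, and $\psi$ is not $f$-almost everywhere constant.
\item[\textbf{(A2)}] Every criterion $\Psi$ is a continuous function on the positive-semidefinite matrices. It is nondecreasing for $\preceq$, positively homogeneous of degree one, and positive away from $0$.
\end{itemize}
For a loss $L=N^\kappa$, with $N$ a norm and $\kappa\ge1$, the asymptotic risk is $\E\{L(G_V)\}\,n^{-\kappa/2}$. We attach to it the criterion
\[
\Psi_L(V):=\big[\E\{L(G_V)\}\big]^{2/\kappa},
\]
which satisfies (A2). With this normalisation, a ratio of criteria is a ratio of sample sizes.

By \cite[Proposition~B.2]{BM26}, a continuous, nondecreasing and coercive function of $C(g)$ attains its minimum on $\G$. Applying this to $\Psi$, to $\Psi(\cdot+mm^\top)$ and to $\psi-m$ shows that the minima below exist.

\begin{definition}
Let $V$ be one of $S$, $C$ and $\Cb$. The regret of $g$ for $\Psi$ and the price of a family $\F$ of criteria are
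\[
\reg_V(g,\Psi):=\frac{\Psi\{V(g)\}}{\min_{g'\in\G}\Psi\{V(g')\}}\qquad\text{and}\qquad\rho_V(\F):=\inf_{g\in\G}\ \sup_{\Psi\in\F}\ \reg_V(g,\Psi),
\]
with $0/0:=1$. We identify a loss with its criterion.
\end{definition}

An upper bound on $\rho_S$ that holds for every $\psi$ also bounds $\rho_{\Cb}$, since we may replace $\psi$ by $\psi-m$. For the unbiased estimator, $C\preceq S$ gives
\begin{equation}\label{eq:transfer}
\reg_C(g,\Psi)\ \le\ \reg_S(g,\Psi)\ \frac{\min\Psi(S)}{\min\Psi(C)} .
\end{equation}
Such bounds thus carry over to $C$ unless the optimal variance is much smaller than the optimal second moment.

\section{The price of a log-convex family of criteria}\label{sec:logconvex}

Let $\F=(\Psi_\theta)$ be indexed by $\theta\in\Theta:=[0,1]^D$. We extend the definition of $S(g)$ to positive multiples of elements of $\G$. By H\"older's inequality, this cone is stable under geometric means. We use two conditions.
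\begin{itemize}[leftmargin=3em]
\item[\textbf{(B1)}] For any $g,g'\in\G$, $\theta,\theta'\in\Theta$ and $t\in(0,1)$,
\[
\Psi_{(1-t)\theta+t\theta'}\big\{S(g^{1-t}g'^{\,t})\big\}\ \le\ \Psi_\theta\{S(g)\}^{1-t}\ \Psi_{\theta'}\{S(g')\}^{t}.
\]
\item[\textbf{(B2)}] There are $b_1,\dots,b_D>0$ such that, for any $V\ne0$, the function $\theta\mapsto\log\Psi_\theta(V)$ is nondecreasing and $b_j$-Lipschitz in $\theta_j$, for each $j$.
\end{itemize}
Condition (B1) is a H\"older inequality along the family. In (B2) only the length of the range of slopes matters, because multiplying $\Psi_\theta$ by $e^{v^\top\theta}$ changes no regret.

\begin{theorem}\label{thm:main}
Under \textup{(B1)} and \textup{(B2)},
\[
\rho_S(\F)\ \le\ B:=\prod_{j\le D}\bigg(1+\sqrt{\frac{b_j}{2\pi}}\bigg).
\]
More precisely, for any $\varepsilon>0$ there is a finite mixture of densities, each optimal for some $\Psi_\theta$, whose regret is at most $e^\varepsilon B$ for every $\theta\in\Theta$.

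Conversely, for any $b_1,\dots,b_D>0$ there are $K$, $f$ and $\psi$ with $m=0$, and a family of convex criteria satisfying \textup{(B1)} and \textup{(B2)}, such that
\[
\rho_S(\F)=\rho_C(\F)=\rho_{\Cb}(\F)\ >\ \prod_{j\le D}\sqrt{\frac{b_j}{2\pi}} .
\]
\end{theorem}

The usual analysis of a mixture bounds it from below by one of its components. We bound it by a geometric mean of many components, as in the Gibbs variational formula behind PAC-Bayesian bounds \cite{Cat07}. The mixture weights then solve a linear programme that involves only the optimal values of the criteria. The constant comes from comparing this programme with the energy of a Gaussian kernel (Lemmas~\ref{lem:energy} and~\ref{lem:cover}).

Given scales $s_k>0$ with $R:=\max_ks_k/\min_ks_k$, set
\[
\Psi_{r,\theta}(V):=\Big\{\sum_{k\le K}\big(V_{kk}/s_k^{2\theta}\big)^{r/2}\Big\}^{2/r},\qquad r\in[1,\infty],\quad\theta\in[0,1].
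\]
For $r<\infty$ this is, up to a constant, the criterion of the loss $\sum_k|x(k)|^r/s_k^\beta$ with $\beta=r\theta$. For $r=\infty$ it is $\max_kV_{kk}/s_k^{2\theta}$. When $s_k=|m_k|$, the latter runs from the largest variance to the largest squared coefficient of variation.

\begin{corollary}\label{cor:power}
For any $f$ and $\psi$, the prices $\rho_S$ and $\rho_{\Cb}$ of the criteria $\Psi_{r,\theta}$ are at most
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $1+\sqrt{(\log R)/\pi}$ when $r$ is fixed and $\theta$ varies;
\item $1+\sqrt{(\log K)/\pi}$ when $\theta$ is fixed and $r$ varies;
\item the product of these two numbers when both vary.
\end{enumerate}
In case \textup{(i)} with $r=\infty$, for any $R>1$ there is a problem with ratio of scales at most $R$ and price larger than $\sqrt{(\log R)/\pi}$.
\end{corollary}

For instance, let $\Sigma$ be a covariance matrix with eigenvalues $\sigma_i$, and take $r=2$ and $s_{ij}=\sigma_i\sigma_j$. The values $\theta=0,\frac12,1$ give the Frobenius, Stein and precision losses \cite[Lemma~5.1]{BM26}. With self-normalised weights, the price of this whole family is at most $1+\{(2/\pi)\log(\sigma_{\max}/\sigma_{\min})\}^{1/2}$.

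\section{One allocation for the cells of a histogram}\label{sec:hist}

Let $\psi_k=\ind_{A_k}$ for a partition into $K\ge2$ cells with probabilities $p_k>0$, and let $R:=\max_kp_k/\min_kp_k$. For a probability vector $\alpha$, write $g_\alpha:=\sum_k\alpha_kf|_{A_k}$.

\subsection{Power weights}

Let $\mathcal H$ be the family of all losses $\sum_k|x(k)|^r/p_k^\beta$ with $r\ge1$ and $0\le\beta\le r$. The allocation law of \cite[Proposition~5.2]{BM26} gives cells with small shares a mass proportional to $p_k^\eta$, where $\eta=2(r-\beta)/(r+2)$ ranges over $[0,2)$. Define the envelope of these allocations by
\begin{equation}\label{eq:gamma}
\gamma_k:=\max_{0\le\eta\le2}\frac{p_k^\eta}{\sum_lp_l^\eta},\qquad\Gamma:=\sum_k\gamma_k,\qquad\omega:=\max_k\gamma_k=\frac{\max_kp_k^2}{\sum_lp_l^2}.
\end{equation}

\begin{theorem}\label{thm:hist}
We have
\begin{equation}\label{eq:hist}
\rho_S(\mathcal H)=\Gamma\qquad\text{and}\qquad\Gamma-\omega\ \le\ \rho_C(\mathcal H)\ \le\ \frac{\Gamma}{(1-\omega)^2},
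\end{equation}
and the allocation $\alpha=\gamma/\Gamma$ achieves both upper bounds. Moreover,
\[
\Gamma\ \le\ 1+\sqrt{(\log R)/\pi}.
\]
Conversely, for any $R>1$ there are histograms with ratio at most $R$, with $\omega$ arbitrarily small, and with $\rho_C(\mathcal H)>\sqrt{(\log R)/\pi}$. For these histograms, the losses with $r=2$ already have price $\rho_C\gtrsim\sqrt{\log R}$.
\end{theorem}

The normalised envelope is Shtarkov's construction in universal coding \cite{Sht87}, and it also underlies sensitivity sampling \cite{LS10}. A factor $\sqrt{2\pi}$ appears in the asymptotic formula for such envelopes over long independent sequences \cite{Ris96}. Here the bound holds for every vector $p$, without a limit or a smoothness assumption.

\begin{example}
For the seven-cell Gaussian histogram of \cite[Section~5.2]{BM26}, rounding the normalised envelope over $\eta\le1$ gives $\alpha=(0.30,0.21,0.13,0.09,0.09,0.09,0.09)$. From $C_{kk}(g_\alpha)=p_k^2(1-\alpha_k)/\alpha_k$, its regrets are $1.9$ for the squared error, $1.5$ for the $\chi^2$ loss and $1.3$ for the squared relative error.
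\end{example}

\begin{remark}
The restriction on $\omega$ is needed for the unbiased estimator. Take two cells with $p_1=Rp_2$, and let $t=\alpha_2/\alpha_1$. The regrets for the squared error and the squared relative error are $\{Rt+1/(Rt)\}/2$ and $(t+1/t)/2$. One of them is at least $\sqrt R/2$.
\end{remark}

\subsection{All weights between absolute and relative errors}

Let $\mathcal H'$ consist of the losses $\sum_k|x(k)/w(p_k)|^r$, where $r\ge1$, the function $w>0$ is nondecreasing and $w(p)/p$ is nonincreasing. It contains $\mathcal H$, and also the relative errors with a floor, $w(p)=\max(p,t)$. For this larger family the square root is lost.

\begin{proposition}\label{prop:weights}
The relations \eqref{eq:hist} hold for $\mathcal H'$, with the same $\omega$ and with $\gamma_k$ and $\Gamma$ replaced by
\[
\gamma_k':=\Big\{\sum_l\min(1,p_l^2/p_k^2)\Big\}^{-1}\qquad\text{and}\qquad\Gamma':=\sum_k\gamma_k'.
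\]
The supremum of $\Gamma'$ over histograms with ratio at most $R$ is $1+(\log R)/2$. It is approached with $\omega\to0$.
\end{proposition}

The number $\Gamma'$ is a diversity of order zero for the points $\log p_k$ on the line. Its upper bound can therefore also be read from the maximum diversity theorem \cite{LM16} and the magnitude of an interval \cite{LW13}. We include a direct proof.

\section{Covariance matrices}\label{sec:cov}

We now let $\psi$ take values in the symmetric $q\times q$ matrices, $q\ge2$, with the Frobenius inner product. The \emph{covariance problem} is the case $q=d$ and $\psi(x)=(x-\mu)(x-\mu)^\top$, with $\mu:=\E_f(X)$ known. Diagonal matrices give back vectors, with $q=K$.

Let $\sv(H)$ be the vector of singular values of $H$ in nonincreasing order. The family $\mathcal I_q$ of unitarily invariant norms consists of the norms $N(H)=N_0\{\sv(H)\}$, where $N_0$ is a norm on $\R^q$ invariant under permutations and changes of sign. It contains the Ky Fan norms $\|H\|_{(k)}$, the sums of the $k$ largest singular values. It also contains the family $\mathcal P_q$ of Schatten norms $\|H\|_r$, $r\in[1,\infty]$. The values $r=1,2,\infty$ give the nuclear, Frobenius and operator norms.

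\subsection{The self-normalised estimator: logarithmic prices}

\begin{theorem}\label{thm:inv}
For any $f$, any matrix-valued $\psi$ and $V\in\{S,\Cb\}$,
\[
\rho_V(\mathcal P_q)\ \lesssim\ \sqrt{\log q}\qquad\text{and}\qquad\rho_V(\mathcal I_q)\ \lesssim\ \log q .
\]
The second bound is achieved by any density that minimises
\begin{equation}\label{eq:nash}
g\ \longmapsto\ \prod_{0\le j\le\log_2q}\E\,\|G_{V(g)}\|_{(2^j)} .
\end{equation}
Conversely, for any $d\ge2$ there is a covariance problem with $\rho_{\Cb}(\mathcal P_d)\gtrsim\sqrt{\log d}$, and one with $\rho_{\Cb}(\mathcal I_d)\gtrsim\log d$.
\end{theorem}

One could mix the optimal densities of the dyadic Ky Fan norms. The direct analysis of this mixture loses a further factor $\log\log q$, because the random errors at all dyadic ranks must be controlled together. The product \eqref{eq:nash}, borrowed from Nash's bargaining solution \cite{Nas50}, avoids this loss: a competing density can improve on its minimiser by a large factor at only a few ranks.

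\begin{remark}
The trace optimum $f\|\psi\|$ does not achieve these bounds. Take indicators of $K$ cells, multiplied by balanced signs so that $m=0$, with $p_k=(K-1)^{-3/2}p_1$ for $k\ge2$. The trace optimum is then $f$. Its regret for the $\ell^1$ norm is $(\sum_kp_k^{1/2})^2/(\sum_kp_k^{2/3})^3\ge\sqrt{K-1}/8$.
\end{remark}

\subsection{The unbiased estimator: a polynomial price}

In the covariance problem, the optimal density for the Frobenius loss is $g_F\propto f(x)\|x-\mu\|^2$ \cite[Lemma~5.1]{BM26}. In the examples of \cite[Section~6.1]{BM26} it also performs well for the operator and nuclear norms. The next result gives the order of its worst-case regret, and shows that no other density has a smaller one.

\begin{theorem}\label{thm:unb}
In any covariance problem in dimension $d\ge2$,
\[
\reg_C(g_F,N)\ \lesssim\ \sqrt d\qquad\text{for every }N\in\mathcal I_d .
\]
Conversely, for any $d\ge2$ there is a covariance problem in which every $g\in\G$ satisfies
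\[
\max\big\{\reg_C(g,\|\cdot\|_1),\ \reg_C(g,\|\cdot\|_\infty)\big\}\ \gtrsim\ \sqrt d .
\]
\end{theorem}

In the example, $\Sigma$ has one large eigenvalue and many small ones. The operator norm asks for almost all draws along the leading direction, where the unbiased estimator then has almost no variance. The nuclear norm asks for a fixed share of the draws in the other directions. An equal mixture of the two choices destroys the first cancellation.

\section{Discussion}\label{sec:discussion}

\paragraph{When the loss matters.} Large cross-regrets between optimal densities do not imply a large price. For histograms without a dominant cell, the optima can differ by orders of magnitude while one allocation serves all power losses at a cost of order $\sqrt{\log R}$. In the other direction, the agreement between matrix norms found in \cite{BM26} does not extend to all nominal densities. Our examples are multimodal, whereas theirs are log-concave.

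\paragraph{Scope.} As in \cite{BM26}, the risks are asymptotic and the densities may depend on $f$ and $\psi$. The costs of learning and sampling them are not counted. Each regret compares densities for one estimator, so Section~\ref{sec:cov} does not say which estimator has the smaller risk.

\paragraph{Open problems.} We have not found the best constants in Corollary~\ref{cor:power}(i) for finite $r$, in Corollary~\ref{cor:power}(ii), or in Section~\ref{sec:cov}. It would also be useful to know how large a pilot sample must be to learn the mixture of Theorem~\ref{thm:main}.

\appendix
\section{Supporting results and proofs}\label{app:proofs}

We use four standard facts.
\begin{itemize}[leftmargin=3em]
\item[\textbf{(F1)}] For any norm $N$ and $\kappa\ge1$, $\E N(G_V)^\kappa$ is nondecreasing in $V$, by Jensen's inequality. Moreover, $\E N(G_V)^4\lesssim\{\E N(G_V)\}^4$ \cite[Corollary~3.2]{LT91}.
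\item[\textbf{(F2)}] Let $H$ be a fixed matrix and $G$ an integrable random one. If $\|H\|_{(k)}\le t\,\E\|G\|_{(k)}$ for all $k\le q$, then $N(H)\le t\,\E N(G)$ for all $N\in\mathcal I_q$. Indeed, Ky Fan's dominance theorem \cite[Theorem~IV.2.2]{Bha97} gives $N(H)\le tN_0\{\E\sv(G)\}$, and $N_0$ is convex.
\item[\textbf{(F3)}] For disjoint sets $A_i$ and $h_i:=\int_{A_i}f\psi$, the Cauchy--Schwarz inequality gives $S(g)\succeq\sum_ih_ih_i^\top/\int_{A_i}g$.
\item[\textbf{(F4)}] Suppose that $|\psi_k|=\ind_{A_k}$ for a partition, and let $\alpha_k:=\int_{A_k}g$. Then $S(g)\succeq S(g_\alpha)=\mathrm{diag}(p_k^2/\alpha_k)$, again by the Cauchy--Schwarz inequality. It is thus enough to consider the densities $g_\alpha$.
\end{itemize}

\subsection{Log-convex families}

\begin{lemma}\label{lem:energy}
For any probability measure $\nu$ on $\prod_{j\le D}[0,T_j]$,
\[
\iint e^{-\|u-v\|^2/2}\,\nu(\dd u)\,\nu(\dd v)\ \ge\ \prod_{j\le D}\Big(1+\frac{T_j}{\sqrt{2\pi}}\Big)^{-1}.
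\]
\end{lemma}

\begin{proof}
With $F(z):=\int e^{-\|z-u\|^2}\nu(\dd u)$, the left-hand side equals $(2/\pi)^{D/2}\int F^2$. Let $\chi_T$ equal $1$ on $[0,T]$, and $\sqrt2\,e^{-s^2}$ at distance $s>0$ from this interval. Then $\int\chi_T^2=T+\sqrt{2\pi}$.

The function $(\sqrt2\,e^{-s^2}-1)e^{-s^2}$ has integral zero on $(0,\infty)$, and it changes sign once, from positive to negative. For $u\ge0$, its product with the nonincreasing function $e^{-2su-u^2}$ therefore has a nonnegative integral. Applying this on both sides of the interval gives
\[
\int\chi_T(z)\,e^{-(z-u)^2}\dd z\ \ge\ \int e^{-(z-u)^2}\dd z=\sqrt\pi\qquad\text{for }u\in[0,T].
\]
Hence $\chi(z):=\prod_j\chi_{T_j}(z_j)$ satisfies $\int\chi F\ge\pi^{D/2}$. The Cauchy--Schwarz inequality yields $\int F^2\ge\pi^D/\prod_j(T_j+\sqrt{2\pi})$, as required.
\end{proof}

From now on $Y:=\prod_{j\le D}[0,b_j]$, and $B$ is as in Theorem~\ref{thm:main}.

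\begin{lemma}\label{lem:cover}
Let $\phi$ be continuous on $\Theta$, and let $\phi^*(y):=\max_{\theta\in\Theta}\{y^\top\theta-\phi(\theta)\}$. For any $\varepsilon>0$ there are finitely many $\theta^i\in\Theta$ and weights $w_i>0$ of sum one such that
\[
\sum_iw_i\exp\{y^\top\theta^i-\phi(\theta^i)-\phi^*(y)\}\ \ge\ e^{-\varepsilon}/B\qquad\text{for all }y\in Y.
\]
\end{lemma}

\begin{proof}
Let $(y^i)$ be a finite $\varepsilon/\sqrt D$-net of $Y$, and let $\theta^i$ attain the maximum that defines $\phi^*(y^i)$. Set
\[
P_{il}:=\exp\{(y^l)^\top\theta^i-\phi(\theta^i)-\phi^*(y^l)\},\qquad u^i_j:=\tfrac12\big(\sqrt{b_j}\,\theta^i_j+y^i_j/\sqrt{b_j}\big)\in[0,\sqrt{b_j}].
\]
The values of $\phi$ cancel in the product $P_{il}P_{li}$. Using $st\le(s+t)^2/4$ in each coordinate, we get
\[
P_{il}P_{li}=\exp\{-(y^i-y^l)^\top(\theta^i-\theta^l)\}\ \ge\ e^{-\|u^i-u^l\|^2}.
\]
For any probability vector $\nu$, symmetrisation and Lemma~\ref{lem:energy} now give
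\[
\max_i\sum_lP_{il}\nu_l\ \ge\ \sum_{i,l}\nu_i\nu_l\,\frac{P_{il}+P_{li}}2\ \ge\ \sum_{i,l}\nu_i\nu_l\,e^{-\|u^i-u^l\|^2/2}\ \ge\ \frac1B .
\]
By the minimax theorem for matrix games, some probability vector $w$ satisfies $\sum_iw_iP_{il}\ge1/B$ for every $l$. We discard its zero entries. Finally, $y^\top\theta^i-\phi^*(y)=\min_\theta\{y^\top(\theta^i-\theta)+\phi(\theta)\}$ is $\sqrt D$-Lipschitz in $y$. Passing from the net to $Y$ thus costs at most a factor $e^{-\varepsilon}$.
\end{proof}

\begin{lemma}\label{lem:example}
Let $\mu_b$ be the law on $Y$ with density proportional to $\exp\{-\sum_jy_j^2/(2b_j)\}$. For each $K$, choose $y^1,\dots,y^K\in Y$ so that their empirical measures converge weakly to $\mu_b$. Then
\[
\lim_{K\to\infty}\ \sum_{k\le K}\max_{\theta\in\Theta}\frac{e^{\theta^\top y^k}}{\sum_le^{\theta^\top y^l}}\ >\ \prod_{j\le D}\sqrt{\frac{b_j}{2\pi}} .
\]
\end{lemma}

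\begin{proof}
The averages $K^{-1}\sum_le^{\theta^\top y^l}$ converge uniformly on $\Theta$. The limit is therefore $\int_Y\max_\theta\mu_{b,\theta}(y)\,\dd y$, where $\mu_{b,\theta}$ is the density proportional to $e^{\theta^\top y}\mu_b(\dd y)$. This is the density of $\bigotimes_j\mathcal N(\theta_jb_j,b_j)$ conditioned on $Y$. For $\theta_j=y_j/b_j$, its value at $y$ exceeds $\prod_j(2\pi b_j)^{-1/2}$. Integrating over $Y$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $\phi(\theta):=\log\min_g\Psi_\theta\{S(g)\}$. It is finite since $S(g)\neq0$, and continuous by (B2). Take $\theta^i$ and $w_i$ from Lemma~\ref{lem:cover}. Let $g_i$ be optimal for $\Psi_{\theta^i}$, and set $\bar g:=\sum_iw_ig_i\in\G$.

Let $t$ be a probability vector and $\theta^t:=\sum_it_i\theta^i$. The weighted inequality of arithmetic and geometric means gives $\bar g\ge\prod_{i:\,t_i>0}(w_ig_i/t_i)^{t_i}$. By homogeneity, (B1) extends to multiples of densities, and then by induction to finite geometric means. Hence
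\[
\log\Psi_{\theta^t}\{S(\bar g)\}\ \le\ \sum_it_i\{\log(t_i/w_i)+\phi(\theta^i)\}.
\]
By (B2), replacing $\theta^t$ by any $\theta\in\Theta$ increases the left-hand side by at most
\[
\sum_jb_j(\theta_j-\theta^t_j)_+=\max_{y\in Y}\,y^\top(\theta-\theta^t).
\]
It follows that
\[
\log\Psi_\theta\{S(\bar g)\}\ \le\ \min_t\,\max_{y\in Y}\ \sum_it_i\big\{\log(t_i/w_i)+\phi(\theta^i)+y^\top(\theta-\theta^i)\big\}.
\]
The sum is continuous, convex in $t$ and affine in $y$, and both domains are compact and convex. We may thus exchange the minimum and the maximum. Minimising over $t$ and using Lemma~\ref{lem:cover}, we obtain
\begin{align*}
\log\Psi_\theta\{S(\bar g)\}&\le\max_{y\in Y}\Big[y^\top\theta-\log\sum_iw_i\,e^{y^\top\theta^i-\phi(\theta^i)}\Big]\\
&\le\max_{y\in Y}\{y^\top\theta-\phi^*(y)\}+\varepsilon+\log B\ \le\ \phi(\theta)+\varepsilon+\log B .
\end{align*}

\emph{Lower bound.} Take $K$ cells of equal probability. Let $\psi_k$ equal $1$ on one half of $A_k$, $-1$ on the other half and $0$ elsewhere, so that $m=0$. With the points of Lemma~\ref{lem:example}, let $\Psi_\theta(V):=\max_kV_{kk}\,e^{\theta^\top y^k}$. These criteria are convex and satisfy (B2). They satisfy (B1) by H\"older's inequality,
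\begin{equation}\label{eq:holder}
S_{kk}(g^{1-t}g'^{\,t})\ \le\ S_{kk}(g)^{1-t}\,S_{kk}(g')^t .
\end{equation}
By (F4), the optimal allocation for $\Psi_\theta$ is $a_k(\theta)\propto e^{\theta^\top y^k}$, and the regret of $g_\alpha$ is $\max_ka_k(\theta)/\alpha_k$. The price is therefore
\begin{equation}\label{eq:envelope}
\min_\alpha\,\max_k\frac{\max_\theta a_k(\theta)}{\alpha_k}=\sum_k\max_\theta a_k(\theta).
\end{equation}
Lemma~\ref{lem:example} gives the result for large $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We may assume $\max_ks_k=1$. We use the parameters $(\theta,1/r)\in[0,1]^2$. Condition (B1) follows from \eqref{eq:holder} and H\"older's inequality for sums, which holds for all exponents $r/2\in(0,\infty]$. Since $1\le s_k^{-2}\le R^2$, condition (B2) holds in $\theta$ with $b=2\log R$. For $r\le r'$ and $v\in\R^K$ we have $\|v\|_{r'/2}\le\|v\|_{r/2}\le K^{2/r-2/r'}\|v\|_{r'/2}$, so it holds in $1/r$ with $b=2\log K$. Theorem~\ref{thm:main} gives (i)--(iii), a parameter with $b=0$ being irrelevant. The last assertion is the example above with $D=1$, $b=2\log R$ and $s_k=e^{-y^k/2}$.
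\end{proof}

\subsection{Histograms}

To a loss $L(x)=\sum_k|x(k)/w_k|^r$ with $r\ge1$, we attach the probability vector $a_k\propto(p_k/w_k)^{2r/(r+2)}$.

\begin{lemma}\label{lem:hist}
Let $\F$ be a family of such losses. Set $\gamma_k:=\sup_{\F}a_k$, $\Gamma:=\sum_k\gamma_k$ and $\omega:=\max_k\gamma_k$. Assume that $\omega<1$, and that each supremum is approached along losses with $r\to\infty$. Then \eqref{eq:hist} holds for $\F$, and $\alpha=\gamma/\Gamma$ achieves the upper bounds.
\end{lemma}

\begin{proof}
By (F4) we consider only the densities $g_\alpha$. For a constant $c_L>0$,
\begin{equation}\label{eq:means}
\Psi_L\{S(g_\alpha)\}=c_L\Big\{\sum_ka_k\Big(\frac{a_k}{\alpha_k}\Big)^{r/2}\Big\}^{2/r},\qquad
\Psi_L\{C(g_\alpha)\}=c_L\Big\{\sum_ka_k\Big(\frac{a_k}{\alpha_k}-a_k\Big)^{r/2}\Big\}^{2/r}.
\end{equation}
The first power mean is at least the harmonic mean, which is $1$, with equality at $\alpha=a$. Thus $\min\Psi_L(S)=c_L\ge\min\Psi_L(C)$.

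For any $\alpha$, some $k$ has $\gamma_k/\alpha_k\ge\Gamma$. Keep only this term in \eqref{eq:means}, and let $r\to\infty$ with $a_k\to\gamma_k$. This gives $\rho_S\ge\Gamma$ and $\rho_C\ge\Gamma-\omega$.

For $\alpha=\gamma/\Gamma$ we have $a_k/\alpha_k\le\Gamma$, so that $\reg_S\le\Gamma$. By \eqref{eq:transfer}, it remains to show that $\min\Psi_L(C)\ge(1-\omega)^2c_L$. Given any $\alpha$, put $z_k:=\alpha_k/a_k$, so that $\sum_ka_kz_k=1$. Then
\[
\Big(\frac{a_k}{\alpha_k}-a_k\Big)^{1/2}=z_k^{-1/2}(1-\alpha_k)^{1/2}\ \ge\ z_k^{-1/2}(1-\alpha_k)\ \ge\ z_k^{-1/2}-\omega z_k^{1/2}.
\]
The right-hand side is convex in $z_k$, so its mean under $a$ is at least $1-\omega$. The power mean of order $r/2\ge1/2$ in \eqref{eq:means} is therefore at least $(1-\omega)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hist}]
For the losses in $\mathcal H$ we have $a_k\propto p_k^\eta$. Each $\eta\in[0,2)$ occurs for all large $r$, with $\beta=r-\eta(r+2)/2$. Lemma~\ref{lem:hist} therefore gives \eqref{eq:hist}.

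The criteria $\Psi_{\infty,\theta}$ with $s=p$ have optimal allocations proportional to $p_k^{2-2\theta}$ for $S$. As in \eqref{eq:envelope}, their price $\rho_S$ is $\Gamma$. Corollary~\ref{cor:power}(i) thus bounds $\Gamma$.

For the converse, take the points of Lemma~\ref{lem:example} with $D=1$ and $b=2\log R$, and let $p_k\propto e^{y^k/2}$. The ratio of the probabilities is at most $R$, and $\omega\le R^2/K$. With $\eta=2\theta$, the number $\Gamma$ is the sum in that lemma. Hence $\Gamma-\omega>\sqrt{(\log R)/\pi}$ for large $K$.

For the last assertion we may assume $J:=\lfloor\sqrt b/2\rfloor\ge1$, since every price is at least $1$. For $0\le j<J$, let $W_j$ be the set of cells with $y^k\in[j\sqrt b,(j+1)\sqrt b)$. The exponent $\eta=2j/\sqrt b\le1$ comes from a loss in $\mathcal H$ with $r=2$. For large $K$ its allocation satisfies $a(W_j)\ge1/3$, because a standard normal variable lies in $[0,1]$ with probability larger than $1/3$. Any $\alpha$ has $\alpha(W_j)\le1/J$ for some $j$. By \eqref{eq:means} and the Cauchy--Schwarz inequality, its regret for this loss is at least $a(W_j)^2/\alpha(W_j)-\omega\ge J/9-\omega$.
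\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
For a loss in $\mathcal H'$, the two monotonicity conditions give $a_l/a_k\ge\min(1,p_l^2/p_k^2)$. Equality is approached for all $l$ when $w(p)=\max(p,p_k)$ and $r\to\infty$. Thus $\sup a_k=\gamma_k'$. Since $\max_k\gamma_k'=\omega$, Lemma~\ref{lem:hist} applies.

Let $T:=\log R$, $y_k:=\log(p_k/\min_lp_l)\in[0,T]$ and $Q_{kl}:=e^{-|y_k-y_l|}$. The definition of $\gamma_k'$ reads $\gamma_k'\sum_l(p_l/p_k)Q_{kl}=1$. Multiply by $\gamma_k'$, sum over $k$, and symmetrise in $k$ and $l$. This gives
\[
\Gamma'=\sum_{k,l}\gamma_k'^{\,2}\,\frac{p_l}{p_k}\,Q_{kl}\ \ge\ \sum_{k,l}\gamma_k'\gamma_l'Q_{kl}.
\]
The measure $\sigma:=(\delta_0+\delta_T+\ind_{[0,T]}\dd y)/2$ has mass $1+T/2$, and $\int e^{-|y-y'|}\sigma(\dd y')=1$ for $y\in[0,T]$. The kernel $e^{-|y-y'|}$ is positive definite, so the Cauchy--Schwarz inequality gives
\[
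\Gamma'^{\,2}\ \le\ (1+T/2)\sum_{k,l}\gamma_k'\gamma_l'Q_{kl}\ \le\ (1+T/2)\,\Gamma' .
\]
Conversely, choose points $y_k\in[0,T]$ whose empirical measures converge to the law proportional to $e^{-y}\sigma(\dd y)$, and let $p_k\propto e^{y_k}$. Then $\sum_kp_k\delta_{y_k}\to\sigma/(1+T/2)$ weakly. Hence $\Gamma'=\sum_kp_k/\sum_lp_lQ_{kl}\to1+T/2$, while $\omega\le R^2/K\to0$.
\end{proof}

\subsection{Invariant norms}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
For the upper bounds it suffices to treat $V=S$.

\emph{Schatten norms.} Let $F(g,\theta):=2\log\E\|G_{S(g)}\|_{1/\theta}$ for $\theta\in[0,1]$. By H\"older's inequality it is convex in $\theta$. It is also nondecreasing and $b$-Lipschitz, with $b:=2\log q$. Let $\phi(\theta):=\min_gF(g,\theta)$, and let $\hat\phi\le\phi$ be its convex envelope. The slopes of $\hat\phi$ lie in $[0,b]$.

The function $\sqrt b\,\theta+\hat\phi'(\theta+)/\sqrt b$ is increasing on $[0,1)$, with values in $[0,2\sqrt b)$. Cut $[0,1)$ into at most $\lceil\sqrt b\rceil$ intervals on which it varies by at most $2$. On each interval, the length times the variation of the slope is at most $1$. The chord of $\hat\phi$ therefore exceeds $\hat\phi$ by at most $1/4$.

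At each endpoint $\theta$, the point $(\theta,\hat\phi(\theta))$ is a convex combination of two points of the graph of $\phi$. Let $\bar g$ be the equal mixture of the $I\le2(\sqrt b+2)$ corresponding optimal densities. Then $F(\bar g,\cdot)\le\phi+\log I$ at their parameters. By convexity, $F(\bar g,\cdot)\le\hat\phi+\log I$ at the endpoints, and hence $F(\bar g,\cdot)\le\hat\phi+\log I+1/4$ everywhere. The regret of $\bar g$ is at most $e^{1/4}I\lesssim\sqrt{\log q}$.

\emph{All invariant norms.} Let $J:=1+\lfloor\log_2q\rfloor$, and let $F_j(g):=\{\E\|G_{S(g)}\|_{(2^j)}\}^2$ for $0\le j<J$. The geometric mean of these criteria satisfies (A2), so \eqref{eq:nash} has a minimiser $g^\circ$. Fix $g\in\G$ and put $\lambda_j:=F_j(g^\circ)/F_j(g)$. We claim that
\begin{equation}\label{eq:weak}
\text{the $s$-th largest of the $\lambda_j$ is at most }2eJ/s .
\end{equation}
Otherwise, let $t:=s/(2J)\le1/2$ and $g':=(1-t)g^\circ+tg$. For $s$ indices we have $F_j(g')\le F_j(g)/t<F_j(g^\circ)/e$. For the others, $F_j(g')\le F_j(g^\circ)/(1-t)\le e^{2t}F_j(g^\circ)$. Thus $\prod_jF_j(g')<e^{-s+2tJ}\prod_jF_j(g^\circ)=\prod_jF_j(g^\circ)$, a contradiction.

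Write $G^\circ:=G_{S(g^\circ)}$, $G:=G_{S(g)}$ and $U:=\max_j\|G^\circ\|_{(2^j)}/\E\|G\|_{(2^j)}$. By (F1) and \eqref{eq:weak},
\[
\E U^4\ \lesssim\ \sum_j\lambda_j^2\ \lesssim\ J^2 .
\]
For $2^j\le k<2^{j+1}$ we have $\|G^\circ\|_{(k)}\le2\|G^\circ\|_{(2^j)}\le2U\,\E\|G\|_{(k)}$. By (F2), $N(G^\circ)\le2U\,\E N(G)$ for every $N\in\mathcal I_q$. Taking $g$ optimal for $N$ gives $\reg_S(g^\circ,N)\le4(\E U)^2\lesssim J$.

\emph{Blocks for the lower bounds.} We may assume that $d$ is large. Let $E_i:=e_ie_i^\top$, and let $\xi_i$ be independent standard normal variables. For a set $I$ of coordinates, write $P_I:=\sum_{i\in I}E_i$ and $W_I:=\sum_{i\in I}\xi_iE_i$. Invariance under changes of sign and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\E N(W_I)\ \ge\ \sqrt{2/\pi}\,N(P_I),\qquad N\in\mathcal I_d .
\end{equation}
We choose disjoint blocks $I_1,\dots,I_J$ of sizes $n_j$, numbers $c_j>0$ and norms $N_j$ such that
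\begin{equation}\label{eq:blocks}
c_jN_j(P_{I_j})=1\qquad\text{and}\qquad c_l\,\E N_j(W_{I_l})\le2\cdot2^{-|l-j|/2}\quad\text{for all }j,l\le J.
\end{equation}
\begin{itemize}[leftmargin=*]
\item For $\mathcal I_d$, take $n_j=4^j$, $c_j=2^{-j}$ and $N_j=2^{-j}\|\cdot\|_{(n_j)}$. For $l\le j$, use $\E\|W_{I_l}\|_{(n_j)}\le n_l$. For $l>j$, use $\E\|W_{I_l}\|_{(n_j)}\le n_j^{3/4}\,\E\|W_{I_l}\|_4\le n_j^{3/4}(3n_l)^{1/4}$. The blocks fit in dimension $d$ for some $J\gtrsim\log d$.
\item For $\mathcal P_d$, take $n_j=4^{Jj}$, $c_j=2^{-Jj-j^2/2}$ and $N_j=2^{-j^2/2}\|\cdot\|_{r_j}$, with $1/r_j=1/2+j/(2J)$. Since $r_j\le2$, we have $\E\|W_{I_l}\|_{r_j}\le n_l^{1/r_j}=2^{Jl+jl}$. Hence $c_l\,\E N_j(W_{I_l})\le2^{-(l-j)^2/2}$. The blocks fit for some $J\gtrsim\sqrt{\log d}$.
\end{itemize}
Rescaling a norm changes no regret. It remains to construct $f$ with $\rho_{\Cb}(\{N_1,\dots,N_J\})\gtrsim J$.

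\emph{The nominal density.} Put $\sigma_i:=c_l/\sqrt{n_l}$ for $i\in I_l$, and $m_0:=\sum_i\sigma_iE_i$. Let $X_0$ equal each of $\pm\sqrt{\sigma_i/\delta}\,e_i$ with probability $\delta/2$, and $0$ otherwise. Let $f$ be the density of $X_0$ plus an independent uniform point in the ball of radius $\delta$. It has mean zero. For small $\delta$, its support splits into the ball $A_0$ around $0$ and disjoint pairs of balls $A_i$, each pair having probability $\delta$. As $\delta\to0$, we have $\psi-m\to-m_0$ uniformly on $A_0$, and $\delta(\psi-m)\to\sigma_iE_i$ uniformly on $A_i$.

Fix $j$, and let $\beta$ be the probability vector with $\beta_l\propto2^{-|l-j|/2}$. Consider
\[
g:=\tfrac12f|_{A_0}+\tfrac12\sum_l\sum_{i\in I_l}\frac{\beta_l}{n_l}\,f|_{A_i}.
\]
Then $\Cb(g)$ converges to the covariance of $\sqrt2\,(\xi_0m_0+\sum_lc_l\beta_l^{-1/2}W_{I_l})$. By \eqref{eq:jensen} and \eqref{eq:blocks}, we have $N_j(m_0)\lesssim1$ and
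\[
\sum_lc_l\beta_l^{-1/2}\,\E N_j(W_{I_l})\ \lesssim\ \sum_l2^{-|l-j|/4}\ \lesssim\ 1 .
\]
So $\min\Psi_{N_j}(\Cb)\lesssim1$ for all $j$, when $\delta$ is small.

Now let $g\in\G$ be arbitrary. For some $j$, the sets $A_i$ with $i\in I_j$ have total mass at most $1/J$ under $g$. At least half of them, indexed by $I\subset I_j$, then have mass at most $2/(Jn_j)$ each. By (F3), applied to $\psi-m$,
\[
\Cb(g)\ \succeq\ \frac{Jn_j}2\sum_{i\in I}h_ih_i^\top,\qquad h_i:=\int_{A_i}f(\psi-m)\longrightarrow\sigma_iE_i .
\]
The right-hand side converges to the covariance of $\sqrt{J/2}\,c_jW_I$. The convergence is uniform in $g$, since there are finitely many pairs $(j,I)$. We have $N_j(P_I)\ge N_j(P_{I_j})/2$, so \eqref{eq:jensen} and \eqref{eq:blocks} give $\Psi_{N_j}\{\Cb(g)\}\gtrsim J$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
For a symmetric matrix $H$, write $H':=H-H_{11}E_1$, with $E_1=e_1e_1^\top$. Let $S'(g)$ be the matrix $S(g)$ computed for $\psi'$.

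For the upper bound, we may assume that $\mu=0$ and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$, with $\sigma_1\ge\dots\ge\sigma_d$ and $\tr\Sigma=1$. Then $g_F=f\|x\|^2$. We normalise $N$ by $N(E_1)=1$, so that $\|\cdot\|_\infty\le N$. By John's theorem \cite{Joh48}, the unit ball of $N_0$ lies between its inscribed ellipsoid of maximal volume and $\sqrt d$ times this ellipsoid. By symmetry the ellipsoid is a ball. Thus, for some $a$,
\begin{equation}\label{eq:john}
a\|H\|_2\le N(H)\le a\sqrt d\,\|H\|_2,\qquad d^{-1/2}\le a\le1 .
\end{equation}
Fix $g\in\G$, and let $G:=G_{C(g)}$ and $v:=\E N(G)^2$. By (F1), it suffices to show that $\E N(G_{C(g_F)})^2\lesssim\sqrt d\,v$.

\emph{The mean matters only in the leading entry.} For $1\le k<d$, let $G^{[k]}$ be the top-left block of $G$ of size $k+1$, and let $\tau:=\sigma_1+\dots+\sigma_{k+1}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:block}
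\E\|G^{[k]}\|_2^2\ \ge\ \tau^2-\sum_{i\le k+1}\sigma_i^2\ \ge\ \tau(\tau-\sigma_1)\ \ge\ \|\Sigma'\|_{(k)}^2 .
\end{equation}
Since $\|G^{[k]}\|_2\le\|G\|_{(k+1)}\le2\|G\|_{(k)}$, (F1) yields $\|\Sigma'\|_{(k)}\lesssim\E\|G\|_{(k)}$. This extends to $k=d$ because $\Sigma'$ is singular. By (F2), $N(\Sigma')^2\lesssim v$. The matrix $Z:=G_{S'(g)}$ has the law of $G'+\xi\Sigma'$, with $\xi$ an independent standard normal variable, and $N(G')\le2N(G)$. Hence
\begin{equation}\label{eq:Z}
\E N(Z)^2\ \lesssim\ v .
\end{equation}

\emph{The leading entry.} Let $A:=\{\sigma_1g>2f\,x(1)^2\}$ and $z^2:=\|x\|^2-x(1)^2$. Then
\begin{equation}\label{eq:A}
v\ \ge\ \E G_{11}^2=\int\frac{\{f\,x(1)^2-\sigma_1g\}^2}{g}\ \ge\ \frac{\sigma_1^2}4\int_Ag .
\end{equation}
By \eqref{eq:john} and \eqref{eq:Z},
\[
\int\frac{f^2x(1)^2z^2}{g}=\E\|Ze_1\|^2\lesssim v\qquad\text{and}\qquad\int\frac{f^2z^4}{g}\le\E\|Z\|_2^2\lesssim d\,v .
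\]
We split the integral $1-\sigma_1=\int fz^2$ between the complement of $A$ and $A$. This gives
\[
\sigma_1(1-\sigma_1)\ \le\ 2\int\frac{f^2x(1)^2z^2}{g}+\sigma_1\Big(\int_Ag\Big)^{1/2}\Big(\int\frac{f^2z^4}{g}\Big)^{1/2}\ \lesssim\ \sqrt d\,v .
\]
Under $g_F$, the weighted leading entry is $x(1)^2/\|x\|^2\in[0,1]$, with mean $\sigma_1$. Its variance is thus at most $\sigma_1(1-\sigma_1)\lesssim\sqrt d\,v$.

\emph{The other entries.} Let $\lambda:=4\sqrt d$ and $A_\lambda:=\{g>\lambda g_F\}$. Splitting the integral along $A_\lambda$ gives $S'(g_F)\preceq\lambda S'(g)+Q$, where $Q\succeq0$ and $\tr Q\le\int_{A_\lambda}g_F\le\lambda^{-1}\int_{A_\lambda}g$. By (F1), \eqref{eq:john} and \eqref{eq:Z},
\[
\E N\big(G'_{C(g_F)}\big)^2\ \lesssim\ \lambda v+\frac{d}{\lambda}\,a^2\int_{A_\lambda}g .
\]
If $\sigma_1\ge1/2$, then $A_\lambda\subset A$, and \eqref{eq:A} gives $a^2\int_{A_\lambda}g\le16v$. If $\sigma_1<1/2$, then \eqref{eq:john} and \eqref{eq:block} with $k=d-1$ give $v\ge a^2(1-\sigma_1)\ge a^2/2$. In both cases the last display is $\lesssim\sqrt d\,v$. This proves the upper bound.

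\emph{The example.} We may assume that $k:=d-1$ is large. Let $u_1,\dots,u_M$, with $M=2^k$, be the unit vectors $k^{-1/2}(0,\pm1,\dots,\pm1)$. Let $X_0$ equal each of $\pm\sqrt2\,e_1$ with probability $1/4$, and each $\sqrt2\,k^{-1/4}u_i$ with probability $1/(2M)$. We again obtain $f$ by adding a uniform point in the ball of radius $\delta$. Let $A_0$ be the union of the two balls around $\pm\sqrt2\,e_1$, and $A_i$ the ball around $\sqrt2\,k^{-1/4}u_i$. As $\delta\to0$,
\[
\int_{A_0}f\psi\to E_1,\qquad\int_{A_i}f\psi\to\frac{u_iu_i^\top}{M\sqrt k},\qquad\Sigma_{11}\to1,\qquad\tr\Sigma\to1+k^{-1/2}.
\]
For $I\subset\{1,\dots,M\}$, let $H_I:=M^{-1/2}\sum_{i\in I}\xi_iu_iu_i^\top$, and write $H$ when $I$ is the full set. On $e_1^\perp$, the matrix $kH$ has independent standard normal entries above the diagonal, and one common standard normal entry on the diagonal. A symmetric $k\times k$ matrix with independent standard normal entries above a zero diagonal has mean squared operator norm $\lesssim k$ \cite[Corollary~4.4.8]{Ver18}. With (F1), this gives $\E\|H_I\|_\infty^2\le\E\|H\|_\infty^2\lesssim1/k$.

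We also have $\E\|H_I\|_2^2=|I|/M$ and $\|H_I\|_2^2\le\|H_I\|_1\|H_I\|_\infty$. The Cauchy--Schwarz inequality and (F1) then yield
\begin{equation}\label{eq:H}
\E\|H\|_\infty\lesssim k^{-1/2},\qquad\E\|H\|_1\le\sqrt k,\qquad\E\|H_I\|_1\gtrsim\sqrt k\quad\text{if }|I|\ge M/2 .
\end{equation}

Consider first $g=(1-\alpha)f|_{A_0}+(\alpha/M)\sum_if|_{A_i}$. As $\delta\to0$, the variance of the leading entry tends to $\alpha/(1-\alpha)$, and $S'(g)$ tends to the covariance of $H/\sqrt{k\alpha}$. Taking $\alpha=1/k$ and $\alpha=1/2$, respectively, we get for small $\delta$
\[
\min\Psi_{\|\cdot\|_\infty}(C)\lesssim1/k\qquad\text{and}\qquad\min\Psi_{\|\cdot\|_1}(C)\lesssim1 .
\]

Now let $g\in\G$ be arbitrary, and let $\alpha$ be its mass on $A_1\cup\dots\cup A_M$. If $\alpha\ge k^{-1/2}$, then by (F3) the variance of the leading entry is at least
\[
\frac{\{\int_{A_0}f\,x(1)^2\}^2}{1-k^{-1/2}}-\Sigma_{11}^2\ \ge\ \frac1{2\sqrt k}
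\]
for small $\delta$. The regret for the operator norm is then $\gtrsim\sqrt k$.

If $\alpha<k^{-1/2}$, at least half of the balls $A_i$, indexed by $I$, have mass at most $2/(M\sqrt k)$. By (F3), $S(g)$ dominates a matrix that depends only on $I$ and $\delta$, and that converges to the covariance of $2^{-1/2}k^{-1/4}H_I$. There are finitely many sets $I$. So, for small $\delta$, \eqref{eq:H} gives $\E\|G_{S(g)}\|_1\gtrsim k^{1/4}$ for all such $g$. Since $S=C+mm^\top$,
\[
\E\|G_{C(g)}\|_1\ \ge\ \E\|G_{S(g)}\|_1-\tr\Sigma\ \gtrsim\ k^{1/4}.
\]
The regret for the nuclear norm is then $\gtrsim\sqrt k$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BM26} J.~Beh and J.~Morio. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.
\bibitem{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Cat07} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes Monograph Series 56, 2007.
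\bibitem{DBM23} J.~Demange-Chryst, F.~Bachoc and J.~Morio. Efficient estimation of multiple expectations with the same sample by adaptive importance sampling and control variates. \emph{Statistics and Computing}, 33, 2023.
\bibitem{GM06} A.~Goel and A.~Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica}, 44:301--323, 2006.
\bibitem{Har04} R.~Harman. Minimal efficiency of designs under the class of orthogonally invariant information criteria. \emph{Metrika}, 60:137--153, 2004.
\bibitem{HO14} H.~Y.~He and A.~B.~Owen. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954, 2014.
\bibitem{Hes95} T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37:185--194, 1995.
\bibitem{Joh48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 187--204. Interscience, 1948.
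\bibitem{LS10} M.~Langberg and L.~J.~Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{Proceedings of SODA}, 598--607, 2010.
\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LM16} T.~Leinster and M.~W.~Meckes. Maximizing diversity in biology and beyond. \emph{Entropy}, 18(3):88, 2016.
\bibitem{LW13} T.~Leinster and S.~Willerton. On the asymptotic magnitude of subsets of Euclidean space. \emph{Geometriae Dedicata}, 164:287--310, 2013.
\bibitem{Lew78} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63:207--212, 1978.
\bibitem{Nas50} J.~F.~Nash. The bargaining problem. \emph{Econometrica}, 18:155--162, 1950.
\bibitem{OZ00} A.~Owen and Y.~Zhou. Safe and effective importance sampling. \emph{Journal of the American Statistical Association}, 95:135--143, 2000.
\bibitem{Ris96} J.~Rissanen. Fisher information and stochastic complexity. \emph{IEEE Transactions on Information Theory}, 42:40--47, 1996.
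\bibitem{Sht87} Yu.~M.~Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
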